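# On pipelined Hermitian and skew-Hermitian splitting methods and the optimal convergence factor per sweep for saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far the Hermitian and skew-Hermitian splitting (HSS) iteration can be accelerated when its inner iterations are counted. The system is built from two normal matrices, such as $A$ and $BB^T$ in a saddle point problem. Cost is measured in sweeps. A sweep multiplies both matrices by a block of vectors whose width is independent of the dimension. For arbitrary compact spectral sets on which the problem is uniformly well posed, we express the best worst-case asymptotic factor of all adaptive randomized methods through two scalar approximation problems. This factor is approached by a two-shift HSS iteration whose inner iterations run concurrently. For independent Haar eigenvectors, under centring and polynomial density conditions which we verify for saddle point problems, the same iteration has the least possible error after every fixed number of sweeps as the dimension grows. Its factor is then given by an explicit scalar condition.

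**Key–Words:** Saddle point problems, Hermitian and skew-Hermitian splitting, inexact iteration, optimal parameters, asymptotic convergence factor, lower bounds

## 1 Introduction

Let $A\in\mathbb R^{m\times m}$ be symmetric positive definite and let $B\in\mathbb R^{m\times n}$ have full column rank. We study the saddle point problem

$$\begin{pmatrix}A&B\\B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}p\\q\end{pmatrix},\tag{1}$$

whose applications are surveyed in [1]. We also study

$$(H+S)x=p,\tag{2}$$

where $H$ is Hermitian positive definite and $S$ is skew-Hermitian.

Bai, Golub and Ng introduced the HSS iteration for (2) in [2] and analysed inexact inner solves in [3]. For (1), preconditioned versions with one parameter [4], two parameters [5] and four parameters [6] followed. Pan [6] left the best choice of four parameters open. The cost of the inner solves is essential to this question, since in a limit of the parameters one half-step solves (1) itself. We therefore ask: what is the fastest convergence obtainable from a given set of matrix operations, and does a splitting iteration deliver it?

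For one normal matrix the answer is classical. The optimal factor for an arbitrary spectral set is given by scalar polynomial approximation [7], and for a spectral density it is given by orthogonal polynomials [8]. The two parts of a splitting do not commute, so these theories do not apply.

For two parts, Salim et al. [9] found the complexity of (1) up to constants when the spectra are described by intervals. Ozaslan et al. [10] designed methods by Nevanlinna–Pick interpolation. Sharp factors for particular methods with exact solves appear in [11, 12]. For randomly rotated data, message passing algorithms use trace-free half-steps [13, 14], which can be implemented by products with long memory [15]. Their optimality within a class of iterations for spiked matrix estimation is proved in [16]. Lower bounds for adaptive products with one matrix are given in [17].

We give a two-matrix counterpart of both classical theories, with cost measured in block sweeps. To our knowledge, none was available for general spectra.

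- Theorem 6 characterizes the optimal worst-case factor for arbitrary compact spectral sets, assuming uniform well-posedness.
- For (1) with condition number $\kappa\ge2$ for $A$, Corollary 8 shows that the number of sweeps per digit has order $d\sqrt\kappa$. Here $d$ is the polynomial degree needed to halve a residual on the set containing the spectrum of $B^TB$.
- Theorem 12 gives the least limiting error after each fixed number of sweeps for Haar eigenvectors, under conditions verified in Lemma 10.

The upper bounds all come from one algorithm, a pipelined HSS iteration with two shifts.

Several tools are borrowed. Exponential weights go back to Combes and Thomas [18]. Summing shifted copies and separating quadratic forms is the idea of the lossless S-procedure [19]. The expansion in centred resolvents is known in free probability [20].

## 2 The pipelined HSS iteration methods

We first recall the scheme of [6]. Suppose that a positive definite block diagonal preconditioner has been absorbed into $A$ and $B$ by symmetric scaling. In [4, 6] this makes $A=I$, but we do not require that. Put

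$$\mathcal H=\begin{pmatrix}A&0\\0&0\end{pmatrix},\quad \mathcal S=\begin{pmatrix}0&B\\-B^T&0\end{pmatrix},\quad \Omega=\begin{pmatrix}\omega I&0\\0&\tau I\end{pmatrix},\quad\Lambda=\begin{pmatrix}\alpha I&0\\0&\beta I\end{pmatrix}.$$

With $\mathbf b=(p^T,-q^T)^T$, the four-parameter iteration is

$$\begin{cases}(\Omega+\mathcal H)Z^{(k+1/2)}=(\Omega-\mathcal S)Z^{(k)}+\mathbf b,\\ (\Lambda+\mathcal S)Z^{(k+1)}=(\Lambda-\mathcal H)Z^{(k+1/2)}+\mathbf b.\end{cases}\tag{3}$$

For $\beta=0$ the parameter $\tau$ drops out. The constraint then acts like a matrix $S$ that is zero on $\ker B^T$ and infinite on $\operatorname{range}B$. This allows us to treat (1) and (2) together.

**The problem.** Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. Fix nonempty compact sets $E,F\subset\mathbb K$ and continuous functions $h:E\to\mathbb K$ and $s:F\to\mathbb K\cup\{\infty\}$. Matrices $X,Y\in\mathbb K^{m\times m}$ are *admissible* if they are normal with spectra in $E$ and $F$, respectively. When $\mathbb K=\mathbb R$, "unitary" means orthogonal.

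We regard a pair $z=(x,w)$ as an $m\times2$ matrix, and write $|\cdot|$ for the Euclidean or Frobenius norm. Let $\mathcal L_X=\{(x,h(X)x)\}$. Let $\mathcal L_Y$ be spanned by the pairs $(x,-s(t)x)$ with $Yx=tx$, read as $(0,x)$ when $s(t)=\infty$. Throughout we assume uniform well-posedness:

**(W)** For all admissible $X,Y$ of all dimensions, $\mathcal L_X$ and $\mathcal L_Y$ are complementary, and the projection $\Pi$ onto $\mathcal L_Y$ along $\mathcal L_X$ satisfies $\|\Pi\|\le C_0$.

The task is to compute $z^*=\Pi c$ for a given pair $c$. There are two main cases.

**(a) Problem (1).** Take $\mathbb K=\mathbb R$, $X=A$, $E\subset(0,\infty)$ and $h(t)=t$. Take $Y=BB^T$ and $F=\{0\}\cup F_+$, with $F_+\subset(0,\infty)$ compact and nonempty. Set $s(0)=0$ and $s=\infty$ on $F_+$. Then $\mathcal L_Y=\ker B^T\times\operatorname{range}B$. If $B^Tx_0=q$ and $c=-(x_0,p)$, then $z^*=(x-x_0,-By)$. Remark 9 explains how to obtain $x_0$ and $y$. One may instead take $Y=B(B^TB+\gamma I)^{-1}B^T$, so that a product with $Y$ is a solve with a fixed factorization.

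**(b) Problem (2).** Take $\mathbb K=\mathbb C$, $X=H$, $Y=S$, $E\subset(0,\infty)$, $F\subset i\mathbb R$ and $h(t)=s(t)=t$. For $c=(c_1,c_2)$ we get $z^*=(x,-Sx)$, where $x$ solves (2) with $p=Hc_1-c_2$.

In both cases $\operatorname{Re}\langle x,w\rangle=0$ on $\mathcal L_Y$, and $h(X)$ is uniformly positive definite and bounded. Hence (W) holds.

**The competing methods.** In each sweep a method selects at most $J$ vectors and receives their products with $X$ and $Y$. The selected vectors and the final output $\hat z$ are arbitrary measurable functions of $c$, earlier answers and independent random numbers. The width $J$ may depend on the number of sweeps, but not on $m$. One GMRES step for (2) costs one sweep. So does one MINRES step for (1), if $By$ is stored in place of $y$. Define

$$e_k=\inf_{k\text{-sweep methods}}\ \sup_{m,\,X,\,Y,\,|c|\le1}\mathbb E\,|\hat z-z^*|,\qquad \lambda^*=\limsup_{k\to\infty}e_k^{1/k}\le 1.$$

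**The iteration.** Shifts $\alpha,\omega\in\mathbb K$ are *admissible* if $\alpha+\omega\ne0$, $\omega+h\neq0$ on $E$ and $\alpha+s\ne0$ on $F$. Introduce the coordinates and Cayley transforms

$$u=\alpha x-w,\qquad v=\omega x+w,\qquad f=\frac{\alpha-h}{\omega+h},\qquad g=\frac{\omega-s}{\alpha+s},$$

with $g=-1$ where $s=\infty$. Then $\mathcal L_X=\{u=f(X)v\}$ and $\mathcal L_Y=\{v=g(Y)u\}$. If $c$ has coordinates $c_u,c_v$, the solution is determined by

$$u=c_u+f(X)(v-c_v),\qquad v=g(Y)u.\tag{4}$$

In case (a), alternating the two equations gives (3) with $\beta=0$. We replace each exact half-step by a series of polynomial corrections, and pass each correction on as soon as it is available.

**Algorithm 1.** *(The pipelined HSS iteration method)* *Choose admissible shifts and polynomials $f_j,g_j$ of degree at most $j$, with $f_0g_0\ne1$. For $k=0,1,2,\dots$ compute*

$$u_k=\delta_{k0}c_u-f_k(X)c_v+\sum_{j=0}^kf_j(X)v_{k-j},\qquad v_k=\sum_{j=0}^kg_j(Y)u_{k-j}.\tag{5}$$

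*The iterate $z^{(k)}$ is the pair with coordinates $u^{(k)}=\sum_{i\le k}u_i$ and $v^{(k)}=\sum_{i\le k}v_i$.*

Since $f_0,g_0$ are scalars, (5) is solved explicitly for $u_k,v_k$. Sweep $k$ forms $X^{k-i}(v_i-\delta_{i0}c_v)$ and $Y^{k-i}u_i$ for $i<k$. Thus $z^{(k)}$ costs $k$ sweeps, each with at most $k$ products per matrix.

For $0<\lambda<1$, a *$\lambda$-filter* for $f$ on $E$ is a sequence of polynomials $f_j$ over $\mathbb K$ such that

$$\deg f_j\le j,\qquad\sum_j\lambda^{-j}\max_E|f_j|<\infty,\qquad\sum_jf_j=f\ \text{ on }E.$$

Its *gain* is

$$\max_{t\in E,\ |\zeta|\le1/\lambda}\Big|\sum_jf_j(t)\zeta^j\Big|.$$

Let $\|f\|_{E,\lambda}$ be the infimum of the gains, or $\infty$ if there is no such filter. It is the value of a scalar convex problem and is subadditive in $f$. Define $\|g\|_{F,\lambda}$ in the same way.

## 3 Convergence analysis

We begin with the upper bound.

**Lemma 2.** *If Algorithm 1 uses $\lambda$-filters for $f$ and $g$ whose gains have product less than one, then $|z^{(k)}-z^*|\le C\lambda^k|c|$ for all admissible $X,Y$. The constant $C$ is independent of $X,Y,m,k$.*

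*Proof.* Put $\hat f(\zeta)=\sum f_j(X)\zeta^j$ and $\hat g(\zeta)=\sum g_j(Y)\zeta^j$. By normality their norms are bounded by the gains for $|\zeta|\le1/\lambda$. In particular $|f_0g_0|<1$. The generating functions of (5) are

$$\hat u=(I-\hat f\hat g)^{-1}(c_u-\hat fc_v),\qquad\hat v=\hat g\hat u.$$

They are analytic and bounded by a constant times $|c|$ in this disc, and at $\zeta=1$ they solve (4). Cauchy's estimate gives $|u_k|+|v_k|\le C\lambda^k|c|$, and we sum the tail. □

The converse uses two standard facts.

**(F1)** [21] Given a continuous function on a compact set and a finite-dimensional space of continuous functions, there is a finitely supported probability measure for which their $L^2$ distance equals their uniform distance.

**(F2)** (See [14].) Suppose a Haar unitary matrix and its adjoint have been applied to finitely many adaptively chosen vectors, so that the matrix is known on a subspace. Conditionally on this, it is a Haar isometry between the orthogonal complements of that subspace and its image.

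Call $X$ *graded* by an orthogonal decomposition $V_0\oplus\dots\oplus V_l$ if $X\mathcal V_j\subset\mathcal V_{j+1}$ for all $j$, where $\mathcal V_j=V_0\oplus\dots\oplus V_j$. Layers $V_j$ may be zero. Let $R_j$ be the orthogonal projection onto $V_j$, and put $\Delta(r)=\sum r^jR_j$. We use the weighted norm

$$|v|_\lambda^2=\sum_j\lambda^{-2j}|R_jv|^2=|v|^2+(1-\lambda^2)\sum_{k\ge0}\lambda^{-2k-2}\operatorname{dist}(v,\mathcal V_k)^2.\tag{6}$$

Let $W_E(f,\lambda)$ be the supremum, over all graded admissible $X$, of the corresponding operator norm $\|\Delta(\lambda)^{-1}f(X)\Delta(\lambda)\|$.

**Lemma 3.** *For continuous $f:E\to\mathbb K$ and $0<\lambda<\lambda'<1$,*

$$\|f\|_{E,\lambda'}\le W_E(f,\lambda)\le\|f\|_{E,\lambda}.$$

*Proof.* Given a filter, consider $\Delta(\lambda\zeta)^{-1}\hat f(\zeta)\Delta(\lambda\zeta)$. It is analytic at $0$, because $R_if_j(X)R_l=0$ for $i-l>j$. On $|\zeta|=1/\lambda$ it is unitarily similar to $\hat f(\zeta)$. The maximum principle at $\zeta=1$ proves the right inequality.

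Next let $f$ be a polynomial and put $M=\|f\|_{E,\lambda}$. We show that

$$M\le W_E(f,\lambda).\tag{7}$$

Fix $K>\deg f$. A complex polynomial $Q(t,\xi)$ of total degree at most $K$ with $Q(t,1)=f(t)$ has the form $\sum_{j\le K}f_j(t)\xi^{K-j}$, where $\deg f_j\le j$ and $\sum f_j=f$. Hence

$$\max_{t\in E,\ |\xi|=\lambda}|Q|\ge\lambda^KM.$$

This also holds for $\mathbb K=\mathbb R$, since taking real parts of the coefficients does not increase the gain. These $Q$ form a finite-dimensional affine space. By (F1) there is a finitely supported probability measure $\sigma$ on $E\times\{|\xi|=\lambda\}$ such that $\|Q\|_{L^2(\sigma)}\ge\lambda^KM$ for all of them.

Let $X$ be multiplication by $t$ on $L^2(\sigma)$, regarded as a real space if $\mathbb K=\mathbb R$. For $k<K$, let $\mathcal V_k$ consist of $1-\xi$ times the complex polynomials of total degree at most $k$. Let $\mathcal V_K$ be the whole space. Then $X$ is graded and admissible.

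Since $1-\xi^{k+1}\in\mathcal V_k$, we have $\operatorname{dist}(1,\mathcal V_k)\le\lambda^{k+1}$. If $\deg f\le k<K$ and $b\in\mathcal V_k$, then $\xi^{K-k-1}(f-b)$ is one of the polynomials $Q$. Therefore $\operatorname{dist}(f,\mathcal V_k)\ge\lambda^{k+1}M$. By (6),

$$|1|_\lambda^2\le1+(1-\lambda^2)K,\qquad|f(X)1|_\lambda^2\ge(1-\lambda^2)(K-\deg f)M^2.$$

Letting $K\to\infty$ proves (7).

Finally let $f$ be continuous with $L=W_E(f,\lambda)<\infty$. For each $k$, apply (F1) to $f$ and the polynomials of degree at most $k$. Grade the resulting $L^2$ space by degree. There $|1|_\lambda=1$, so $|f|_\lambda\le L$. We obtain polynomials $p_k$ of degree at most $k$ with $\max_E|f-p_k|\le L\lambda^{k+1}$.

The telescoping series $\sum_{j>k}(p_j-p_{j-1})$ shows that $\|f-p_k\|_{E,\lambda'}\to0$. Subadditivity, (7) and the right inequality, all at $\lambda'$, now give $\|f\|_{E,\lambda'}\le W_E(f,\lambda')$.

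The matrix $\Delta(r)^{-1}f(X)\Delta(r)$ has norm at most $L$ on $|r|=\lambda$. The same holds on $|r|=1$, because $1\times1$ matrices show that $\max_E|f|\le L$. The maximum principle on the annulus yields $W_E(f,\lambda')\le L$. □

**Lemma 4.** *If $\lambda^*<\lambda<1$, there is a constant $C_\lambda$ such that $|\Pi c|_\lambda\le C_\lambda|c|_\lambda$ whenever admissible $X$ and $Y$ are graded by the same decomposition.*

*Proof.* We first show that

$$\|R_{j+k+1}\Pi R_j\|\le e_k.\tag{8}$$

Let $c=R_jc$ and $|c|=1$. Fix a unit vector $\mathbf e\in\mathbb K^N$. Give a $k$-sweep method the data

$$O(X\otimes I_N)O^*,\qquad O(Y\otimes I_N)O^*,\qquad O(c\otimes\mathbf e),$$

where $O$ is Haar. Draw $kJ+2$ independent standard Gaussian elements of $\mathbb K^m\otimes\mathbb K^N$. Let $\mathcal R\subset\mathbb K^N$ be the span of their rows, and put

$$\mathcal T_i=\mathcal V_{j+i}\otimes\mathbf e+\mathbb K^m\otimes\mathcal R.$$

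We reveal $O$ only as it is needed, starting with the columns of $c\otimes\mathbf e$. By (F2), the image under $O^*$ of each new query direction can be generated by projecting the next Gaussian element off the revealed subspace and normalizing. Both lifted matrices map $\mathcal T_i$ into $\mathcal T_{i+1}$. By induction, the revealed subspace lies in $\mathcal T_i$ after $i$ sweeps.

Treating the two output columns as further query directions shows that the columns of $O^*\hat z$ lie in $\mathcal T_k$. The tensor product of $R_{j+k+1}$ with the projection onto $\mathcal R^\perp$ annihilates $\mathcal T_k$. The error is therefore at least

$$|R_{j+k+1}\Pi c|\operatorname{dist}(\mathbf e,\mathcal R).$$

The space $\mathcal R$ has bounded dimension and a rotation invariant law, so the last factor tends to one in probability as $N\to\infty$. This proves (8).

Summing over the block diagonals of $\Delta(\lambda)^{-1}\Pi\Delta(\lambda)$, we may take

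$$C_\lambda=C_0\sum_{l\ge0}\lambda^l+\sum_{l\ge1}e_{l-1}\lambda^{-l}<\infty.\qquad□$$

For a pair $z$, define its weighted $2\times2$ Gram matrix

$$G(z)=\sum_j\lambda^{-2j}(R_jz)^*(R_jz).$$

Let $\mathcal C_E$ be the closure of the set of $G(z)$ with $z\in\mathcal L_X$ and $X$ graded and admissible. Define $\mathcal C_F$ likewise from $Y$. Direct sums show that both are convex cones.

**Lemma 5.** *If $\lambda^*<\lambda<1$, then $\mathcal C_E\cap\mathcal C_F=\{0\}$. Moreover, there are admissible shifts for which $W_E(f,\lambda)$ and $W_F(g,\lambda)$ are finite and have product less than one.*

*Proof.* Take $z'\in\mathcal L_X$ and $z''\in\mathcal L_Y$ in two unrelated graded spaces with layers $0,\dots,l$. Normalize their Gram matrices $G',G''$ to have trace one.

On each side form the direct sum of $K>l$ copies. In copy $i=0,\dots,K-1$, raise the layer numbers by $i$ and multiply the pair by $\lambda^i$. The resulting pairs $\tilde z',\tilde z''$ have squared weighted norm $K$. For $l\le j<K$, their parts in layer $j$ have ordinary Gram matrices $\lambda^{2j}G'$ and $\lambda^{2j}G''$. In the other $2l$ layers these matrices are upper bounds.

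Add $1\times1$ admissible blocks, on which the pairs vanish, until corresponding layers have equal dimension at least two. By polar decomposition, each layer has an orthonormal basis in which its part of the pair is the square root of its Gram matrix, followed by zero rows. Identify the two sides through these bases.

We now have admissible matrices with a common grading. The pair $c=\tilde z''-\tilde z'$ satisfies $\Pi c=\tilde z''$. Lemma 4 gives

$$K\le C_\lambda^2\big(K\,|G'^{1/2}-G''^{1/2}|^2+8l\big).$$

Letting $K\to\infty$ gives $|G'^{1/2}-G''^{1/2}|\ge1/C_\lambda$. Thus the trace-one sections of the cones are disjoint compact convex sets.

By strict separation there is a Hermitian matrix $\Theta$ over $\mathbb K$ such that $\operatorname{tr}(\Theta G)$ is positive on the first section and negative on the second. It is indefinite, so $\Theta=aa^*-bb^*$ with $a,b$ independent. After a small perturbation,

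$$a=k_1(\omega,1)^T,\qquad b=k_2(\alpha,-1)^T,\qquad k_1k_2(\alpha+\omega)\ne0.$$

By compactness there is $\theta<1$ such that, for all graded admissible matrices,

$$|k_2u|_\lambda\le\theta|k_1v|_\lambda\ \text{ on }\mathcal L_X,\qquad|k_1v|_\lambda\le\theta|k_2u|_\lambda\ \text{ on }\mathcal L_Y.$$

For $1\times1$ matrices these inequalities show that the shifts are admissible. In general they give $W_E(f,\lambda)\le\theta|k_1/k_2|$ and $W_F(g,\lambda)\le\theta|k_2/k_1|$. □

**Theorem 6.** *Assume (W). Then $\lambda^*$ is the infimum of those $\lambda\in(0,1)$ for which some admissible shifts $\alpha,\omega$ make both factors in*

$$\left\|\frac{\alpha-h}{\omega+h}\right\|_{E,\lambda}\ \left\|\frac{\omega-s}{\alpha+s}\right\|_{F,\lambda}\tag{9}$$

*finite and their product less than one. If there is no such $\lambda$, then $\lambda^*=1$. For every $\lambda\in(\lambda^*,1)$, an instance of Algorithm 1 has error at most $C\lambda^k|c|$ for all $k$ and all admissible matrices.*

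*Proof.* If the condition holds at $\lambda$, Lemma 2 gives the stated error bound and hence $\lambda^*\le\lambda$. If $\lambda^*<\lambda<1$, apply Lemma 5 at a point of $(\lambda^*,\lambda)$. Lemma 3 then shows that the condition holds at $\lambda$. □

For saddle point problems the shifts and the first factor can be found explicitly. In case (a), put

$$a=\min E,\qquad b=\max E,\qquad\kappa=\frac ba,\qquad\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Let $M(\lambda)=\|g\|_{F,\lambda}$ for the function with $g(0)=1$ and $g=-1$ on $F_+$.

**Corollary 7.** *In case (a) the shifts $\alpha=\omega=\sqrt{ab}$ are optimal, and*

$$\lambda^*=\inf\{\lambda\in(0,1):\ M(\lambda)<\infty,\ \rho M(\lambda)<\lambda\}\ \ge\ \sqrt\rho.$$

*Proof.* Use these shifts. If $\kappa=1$, then $f=0$. Otherwise put $\hat t=(2t-a-b)/(b-a)\in[-1,1]$. Then $f$ is the value at $\zeta=1$ of

$$-\rho\zeta\,\frac{\hat t+\rho\zeta}{1+\rho\zeta\hat t}.\tag{10}$$

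For $\lambda>\rho$, its Taylor coefficients form a $\lambda$-filter of gain at most $\rho/\lambda$, because the fraction has modulus at most one. Since $M\ge1$, Lemma 2 shows that $\lambda^*$ is at most the stated infimum.

Conversely, let $\lambda^*<\lambda<1$ and write Gram matrices in the coordinates $(u,v)$. Take a $2\times2$ matrix $X$ with eigenvalues $a,b$ and eigenvectors $(1,\pm1)^T$, graded by the coordinate axes. Then $f(X)$ is $\rho$ times the exchange of the axes. Taking $v$ along each axis shows that $\mathcal C_E$ contains $\operatorname{diag}(r^2,1)$ for $\rho\lambda\le r\le\rho/\lambda$. The same construction on $F$ gives $W_F(g,\lambda)\ge1/\lambda>1$.

Now take any graded $Y$ for which the involution $g(Y)$ has weighted norm $L>1$. In the weighted inner product, let $u$ be a right singular vector for $L$. Then $v=g(Y)u$ is one for the smallest singular value $1/L$, so $u\perp v$. Both $(u,v)$ and $(v,u)$ are coordinates of elements of $\mathcal L_Y$. Hence $\mathcal C_F$ contains $\operatorname{diag}(r^2,1)$ for $1/L\le r\le L$.

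Lemma 5 forces

$$\rho L<\lambda.\tag{11}$$

When $\rho=0$ it also forces these $L$ to be bounded, since the cones are closed. By Lemma 3, $M(\lambda')<\infty$ and $\rho M(\lambda')\le\lambda<\lambda'$ for every $\lambda'\in(\lambda,1)$. This proves the formula. Taking $L=1/\lambda$ in (11) gives $\lambda^*\ge\sqrt\rho$. □

**Corollary 8.** *In case (a), let $\kappa\ge2$. Let $d$ be the least degree of a real polynomial $r_0$ with $r_0(0)=1$ and $|r_0|\le\frac12$ on $F_+$. Then*

$$\tfrac18\le d\sqrt\kappa\,\log(1/\lambda^*)\le6.$$

*The speed in the left inequality is achieved with at most one product with each matrix per sweep.*

*Proof.* Put $r=(1+2r_0)/3$, so that $r(0)=1$ and $0\le r\le2/3$ on $F_+$. Choose $\lambda$ with $R:=\lambda^{-d}=e^{1/(8\sqrt\kappa)}<1.095$, and set $\xi=\zeta^d$. Define

$$\phi=1-\frac{2(1-r)}{1-\xi r}.$$

The Taylor coefficients of $\xi\phi$ in $\zeta$ form a $\lambda$-filter for $g$. At $t=0$ we have $\phi=1$. On $F_+$ we have $|\phi|\le1$ for $|\xi|=1$, since

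$$|1-\xi r|^2-|2r-1-\xi r|^2=4r(1-r)(1-\operatorname{Re}\xi).$$

Also $|\partial_\xi\phi|=2r(1-r)/|1-\xi r|^2\le7$ for $|\xi|\le R$. The gain is therefore at most $R(1+7(R-1))\le R^8$.

For $f$, use (10) with $\xi$ in place of $\zeta$. Since $\rho\le e^{-2/\sqrt\kappa}$, the product of the gains is at most $\rho R^9<1$. Lemma 2 proves the left inequality. The numerators and denominators of these filters have degree one in $\hat t$ and $r$, respectively. Clearing denominators gives recurrences with one product with $X$ and one application of $r(Y)$ every $d$ sweeps.

For the right inequality, (F1) gives a finitely supported probability measure $\sigma$ on $F_+$ with $\int p^2d\sigma\ge p(0)^2/4$ whenever $\deg p<d$. Let $Y$ be multiplication by $t$ on $L^2(\delta_0+2\sigma)$, graded by degree. Let $\chi$ be the indicator of $0$, a unit vector, and put $m_j=|R_j\chi|^2$. Then

$$m_0=\tfrac13,\qquad\sum_{j\ge d}m_j\ge\min_t\big((1-t)^2+t^2/2\big)=\tfrac13.$$

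Take $\lambda=e^{-\eta}\in(\lambda^*,1)$. The squared weighted norm of the projection $\chi\chi^T$ is

$$1+\ell^2:=\sum_{i,j}m_im_j\cosh\big(2\eta(i-j)\big)\ge1+\tfrac49\sinh^2(\eta d),\qquad \ell\ge0.$$

In a weighted orthonormal basis this projection is $\left(\begin{smallmatrix}1&\ell\\0&0\end{smallmatrix}\right)\oplus0$. Hence $g(Y)=2\chi\chi^T-I$ has weighted norm $L=\ell+\sqrt{1+\ell^2}$. By (11),

$$\frac23\eta d\le\ell=\frac{L-L^{-1}}2\le\frac{\rho^{-1}-\rho}2=\frac{2\sqrt\kappa}{\kappa-1}\le\frac4{\sqrt\kappa}.$$

Now let $\lambda\downarrow\lambda^*$. □

**Remark 9.** For $Y=BB^T$, computing $x_0$ and $y$ does not change the asymptotic factor. The partial sums of a $\lambda$-filter for $g$ give, after an affine normalization, polynomials $r_k$ of degree at most $k$ with $r_k(0)=1$ and $r_k=O(\lambda^k)$ on $F_+$. Put $b_k(t)=(1-r_k(t))/t$. Then $b_k(Y)Bq$ approximates $x_0=B(B^TB)^{-1}q$ within $O(\lambda^k)$.

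Feed its increments into (5) as they become available. By linearity, the increments $(x_i,w_i)$ of the iterate are $O(i\lambda^i)$. Therefore $-\sum_{i\le k}B^Tb_{k-i}(Y)w_i$ approximates $y$ within $O(k^2\lambda^k)$.

We now turn to prescribed spectral densities. Let

$$X=UDU^*,\qquad Y=VD'V^*,\tag{12}$$

where $U,V$ are independent Haar unitary matrices. The diagonal matrices $D,D'$ are deterministic, with entries in $E,F$. Their empirical laws converge to $\mu,\nu$ as $m\to\infty$. All limits in $m$ below are in probability. The shifts are required to satisfy

$$\int f\,d\mu=\int g\,d\nu=0,\qquad0<\|f\|_{L^2(\mu)}\|g\|_{L^2(\nu)}<1.\tag{13}$$

The two equations are the trace-free conditions of [13, 14].

**Lemma 10.** *Suppose $\mu$ is not a point mass. In case (a), let $\delta=\nu(F_+)\in(0,1)$. In case (b), let $\nu$ be symmetric about $0$ and not concentrated there. Then polynomials are dense in $L^2(\mu)$ and $L^2(\nu)$, and some $\alpha,\omega>0$ satisfy (13). In case (a) they are given by*

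$$\int\frac{\omega}{\omega+t}\,d\mu(t)=\delta,\qquad\alpha=\frac{1-\delta}{\delta}\,\omega.\tag{14}$$

*Proof.* Density follows from the Weierstrass theorem. The two centring equations say that

$$\int\frac{d\mu}{\omega+h}=\frac1{\alpha+\omega}=\int\frac{\alpha\,d\nu}{\alpha^2+|s|^2}.$$

The right equation defines a continuous positive function $\omega(\alpha)$ for $\alpha>0$. The left one defines a continuous function $\alpha(\omega)\in[\min E,\max E]$. Their composition has a fixed point. At this point,

$$\|g\|^2=\int\frac{(\alpha+\omega)^2d\nu}{\alpha^2+|s|^2}-1=\frac\omega\alpha,\qquad0<\|f\|^2=\int\frac{(\alpha+\omega)^2d\mu}{(\omega+h)^2}-1<\frac\alpha\omega.$$

In case (a) the centring equations reduce to (14). □

Let $\varphi_j$ and $\psi_j$ be the orthonormal polynomials of $\mu$ and $\nu$. These families are finite if the supports are finite.

**Lemma 11.** *Let $X$ be as in (12). Let $\mathcal Q_0,\dots,\mathcal Q_r$ be subspaces of bounded dimension with*

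$$\mathcal Q_l\supset\mathcal K_l:=\mathcal Q_{l-1}+X\mathcal Q_{l-1},\qquad\mathcal Q_{-1}=0.$$

*Suppose they are chosen successively, each $\mathcal Q_l$ using only data independent of $X$ and the action of $X$ on the earlier spaces. Let $l\le r<l+i$. If $w\in\mathcal Q_l$ is bounded and its projection onto $\mathcal K_l$ tends to zero, then the projection of $\varphi_i(X)w$ onto $\mathcal Q_r$ tends to zero.*

*Proof.* Choose an orthonormal basis of each $\mathcal Q_j\ominus\mathcal K_j$ when that space is selected. Denote these vectors by $n_a$, with $j_a$ the stage of $n_a$. By induction,

$$\mathcal Q_r=\operatorname{span}\{X^jn_a:\ j+j_a\le r\}.$$

At stage $j$, reveal the vectors $U^*n_a$ one at a time, and then reveal $U$ on $DU^*\mathcal Q_j$. By (F2), each $\gamma_a=U^*n_a$ is conditionally uniform on the unit sphere of a subspace of bounded codimension. For bounded $T$ and $b$ known beforehand, it follows that

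$$\langle T\gamma_a,\gamma_a\rangle-\tfrac1m\operatorname{tr}T\to0,\qquad\langle\gamma_a,b\rangle\to0.$$

Let $\mathcal O$ be spanned by those generators of $\mathcal Q_r$ with $j_a<l$. The space $U^*\mathcal O$ is known before stage $l$. Hence the vectors $\varphi_j(X)n_a$ with $j_a\ge l$ and $j\le i$ are asymptotically orthonormal and asymptotically orthogonal to $\mathcal O$.

The space $\mathcal Q_r$ is spanned by $\mathcal O$ and some of these vectors with $j<i$. Up to $o(1)$, the vector $\varphi_i(X)w$ is a bounded combination of those with $j=i$ and $j_a=l$. The claim follows. □

Define

$$\Phi(\zeta)=\sum_{j\ge1}|\langle f,\varphi_j\rangle_\mu|^2\zeta^j,\qquad\Psi(\zeta)=\sum_{j\ge1}|\langle g,\psi_j\rangle_\nu|^2\zeta^j.$$

Their coefficients are the successive decreases of the best mean square polynomial approximation errors for the two half-steps.

**Theorem 12.** *Assume (W) and (12), with polynomials dense in $L^2(\mu)$ and $L^2(\nu)$. Let admissible shifts satisfy (13). Let $c\neq0$ be deterministic, with $|c_u|$ and $|c_v|$ independent of $m$. Run Algorithm 1 with*

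$$f_j=\langle f,\varphi_j\rangle_\mu\varphi_j,\qquad g_j=\langle g,\psi_j\rangle_\nu\psi_j.$$

*For every fixed $k$ and every $k$-sweep method, as $m\to\infty$,*

$$|\hat z-z^*|\ge|z^{(k)}-z^*|-o(1).\tag{15}$$

*Moreover, $|u^{(k)}-u^*|^2+|v^{(k)}-v^*|^2\to\varepsilon_k^2:=\sum_{j>k}\pi_j$, where*

$$\sum_{j\ge0}\pi_j\zeta^j=\frac{(|c_u|^2+|c_v|^2\Phi)(1+\Psi)}{1-\Phi\Psi}.\tag{16}$$

*Consequently the optimal factor $\lambda_{\rm av}=\limsup_k\varepsilon_k^{1/k}$ is*

$$\lambda_{\rm av}=\inf\{\lambda\in(0,1]:\ \Phi(\lambda^{-2})\Psi(\lambda^{-2})<1\}.\tag{17}$$

*Proof.* We use asymptotic freeness [22, 23] in the following form. Let $\Xi,\Xi'$ be alternating products of centred continuous functions of $X$ and $Y$. If their patterns differ, then $m^{-1}\operatorname{tr}(\Xi'^*\Xi)\to0$. Otherwise the limit is the product of the $L^2$ inner products of corresponding factors. By rotation invariance, for bounded deterministic $b,b'$,

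$$\langle\Xi b,\Xi'b'\rangle-\langle b,b'\rangle\, m^{-1}\operatorname{tr}(\Xi'^*\Xi)\to0.$$

A *word* is an alternating product of factors $\varphi_i(X),\psi_j(Y)$ with positive indices. Its degree is the sum of the indices. Since $f_0=g_0=0$, recursion (5) collects exactly the words of degree $k$ in the formal expansions

$$u=\sum_{l\ge0}\big(f(X)g(Y)\big)^l\big(c_u-f(X)c_v\big),\qquad v=g(Y)u.$$

Distinct words give asymptotically orthogonal vectors. Hence $|u_k|^2+|v_k|^2\to\pi_k$, with $\pi_k$ as in (16). By (13), $\sum\pi_k<\infty$.

The residuals of $z^{(l)}$ in (4) are

$$r_1=-\sum_{i\le l}\Big(f-\sum_{j\le l-i}f_j\Big)(X)(v_i-\delta_{i0}c_v),\qquad r_2=-\sum_{i\le l}\Big(g-\sum_{j\le l-i}g_j\Big)(Y)u_i.$$

By freeness and Parseval's identity, the limit of $|r_1|^2+|r_2|^2$ is a subsum of the squared weights of words of degree greater than $l$. It is therefore at most $\varepsilon_l^2$. In the coordinates $(u,v)$,

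$$(u^{(l)},v^{(l)}-r_2)=\Pi\big(c+(r_1,-r_2)\big).$$

So (W) gives

$$|z^{(l)}-z^*|\le C\varepsilon_l+o(1),\tag{18}$$

with $C$ independent of $l$. Comparing $z^{(k)}$ with $z^{(l)}$ and letting $l\to\infty$ proves the error formula. The series (16) has nonnegative coefficients and radius of convergence $\sup\{\zeta\ge1:\Phi(\zeta)\Psi(\zeta)<1\}$. This gives (17).

It remains to prove (15). Let $\mathcal Q_0$ be spanned by the columns of $c$ and the queries of the first sweep. Let $\mathcal Q_l$ be $\mathcal Q_{l-1}+X\mathcal Q_{l-1}+Y\mathcal Q_{l-1}$ together with the queries of sweep $l+1$. For $l=k$ use the output columns as the queries, and for $l>k$ add none. A word of degree $j$ maps $b\in\{c_u,c_v\}$ into $\mathcal Q_j$.

We claim that if $\Xi$ has degree $j$ and its leftmost factor is a function of $X$, then $\Xi b$ is asymptotically orthogonal to $\mathcal Q_{j-1}+Y\mathcal Q_{j-1}$. We claim the same with $X$ and $Y$ exchanged.

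Use induction on the number of factors, and write $\Xi b=\varphi_i(X)w$. Then $w\in\mathcal Q_{j-i}$ is asymptotically orthogonal to $\mathcal Q_{j-i-1}+X\mathcal Q_{j-i-1}$. This follows from the induction hypothesis, or is trivial if $i=j$. Apply Lemma 11 with $l=j-i$ and $r=j-1$, enlarging the last space to $\mathcal Q_{j-1}+Y\mathcal Q_{j-1}$. This is allowed because $Y$ is independent of $X$, and it proves the claim.

Thus the columns of $z^{(l)}-z^{(k)}$ are asymptotically orthogonal to $\mathcal Q_k$ for each $l>k$. By (18), so are those of $z^*-z^{(k)}$. The columns of both $z^{(k)}$ and $\hat z$ lie in $\mathcal Q_k$, and (15) follows. □

## 4 Examples

The following examples concern case (a). All numbers are evaluations of the formulas above.

**An exact first block.** Let $A=I$, as in [4, 6], and let the singular values of $B$ lie in $[\sigma_{\min},\sigma_{\max}]$. Take $Y=B(B^TB+\gamma I)^{-1}B^T$ with $\gamma=\sigma_{\min}\sigma_{\max}$. The endpoints of $F_+$ then have ratio $\sigma_{\max}/\sigma_{\min}$. Since $\rho=0$, Corollary 7 asks only that $M(\lambda)$ be finite, which is the classical Chebyshev problem. Thus

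$$\lambda^*=\frac{\sqrt{\sigma_{\max}}-\sqrt{\sigma_{\min}}}{\sqrt{\sigma_{\max}}+\sqrt{\sigma_{\min}}}.$$

This is the two-parameter factor in [6, Theorem 9]. No method using only that solve improves it in the worst case.

**An isolated singular value.** Let $Y=BB^T$ and $F_+=\{1\}\cup[L,2L]$ with $L\ge2$ and unrestricted multiplicities. Multiplying a Chebyshev polynomial by $1-t$ gives $d=O(\log L)$. Conversely, Bernstein's inequality bounds the polynomial $r_0$ by $C^d$ on $|t|\le2L$. Hence $|r_0'|\le C^d/L$ on $[0,1]$, while $r_0(0)-r_0(1)\ge1/2$. Therefore $d=\Theta(\log L)$.

For $\kappa=1$ the isolated point has no effect on the asymptotic factor. For $\kappa\ge2$, Corollary 8 shows that $\Theta(\sqrt\kappa\log L)$ sweeps per digit are necessary and sufficient. The estimate from the enclosing interval is $O(\sqrt{\kappa L})$.

**Two classical densities.** Let $\mu$ be the arcsine law on $[1,\kappa]$, the limiting spectrum of a tridiagonal Toeplitz matrix. Let $\nu$ be the Marchenko–Pastur law of $BB^T$ with $n/m\to\delta\in(0,1)$. Equation (14) becomes $\omega^2=\delta^2(\omega+1)(\omega+\kappa)$. Put

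$$\varrho=\frac{\sqrt{\omega+\kappa}-\sqrt{\omega+1}}{\sqrt{\omega+\kappa}+\sqrt{\omega+1}}.$$

With Chebyshev polynomials $T_j$, we have $f=2\sum_{j\ge1}(-\varrho)^jT_j(\hat t)$. Also $\langle g,\psi_j\rangle_\nu=\psi_j(0)=(-\sqrt\delta)^j$ for $j\ge1$. Hence

$$\Phi(\zeta)=\frac{2\varrho^2\zeta}{1-\varrho^2\zeta},\qquad\Psi(\zeta)=\frac{\delta\zeta}{1-\delta\zeta},$$

and $\lambda_{\rm av}$ is the positive root of

$$\lambda^4-(\varrho^2+\delta)\lambda^2-\delta\varrho^2=0.$$

Table 1: Optimal shifts and factors in the random model for $\delta=1/4$.

| $\kappa$ | $7$ | $10^2$ | $10^4$ |
|---|---|---|---|
| $\omega$ | 1 | 7.609 | 667.7 |
| $\alpha$ | 3 | 22.83 | 2003 |
| $\lambda_{\rm av}$ | 0.653 | 0.823 | 0.856 |
| Lower bound $\sqrt\rho$ for $\lambda^*$ | 0.672 | 0.905 | 0.990 |

Here the optimal iteration uses unequal shifts, and its factor stays bounded away from one as $\kappa$ grows. In the worst case equal shifts suffice, and the factor tends to one.

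Our lower bounds apply in particular to methods with one product with each matrix per sweep. The matching upper bounds in Theorems 6 and 12 use blocks. The exact optimal factor of single-vector methods for general spectra remains open.
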